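# AN $O(\log 2k\cdot\log T)$-APPROXIMATION FOR SYMMETRIC VEHICLE SHARING RELOCATION WITH A HARD MAKESPAN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In static vehicle sharing relocation, carriers of capacity $k$ must move $n$ identical vehicles from excess to deficit stations and return to their depot by time $T$. The cost is a weighted sum of the number of carriers, the distance they travel and the riding time of the vehicles. We assume symmetric integral travel times, a carrier cost proportional to travel time, and $n$ written in unary. For the non preemptive problem we give a randomized $O(\log 2k\cdot\log T)$-approximation algorithm which respects the capacity, the makespan and every demand exactly. We also determine how good a relaxation preemption is. Replacing $K$ preemptive carriers may require $K^2/4$ non preemptive ones, and $O(K^2\log 2k\cdot\log T)$ always suffice. If the makespan is extended to $(1+\varepsilon)T$, the worst-case loss drops to $\Theta(1/\varepsilon)$, and a deterministic algorithm achieves it.

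**Keywords:** vehicle sharing, routing, approximation algorithms, preemption, discrepancy.

## 1 INTRODUCTION

The operator of a one-way bicycle or car sharing system uses *carriers* to move *vehicles* from stations that have too many to stations that have too few. In the static *Vehicle Sharing Relocation* problem (VSR), the imbalances are known and the work must be finished within a given time [2, 7, 19]. Quilliot, Deleplanque, Sarbinowski and Wagler [18] proposed a model which combines this makespan constraint with three criteria: fleet size, carrier riding cost and vehicle riding time. They treat the *preemptive* problem, in which vehicles may change carriers, as a relaxation of the *non preemptive* one, and derive lower bounds and heuristics from it. Their approximation ratio of $1+k$ applies when the makespan is unbounded and only distance counts.

Two questions remain. Can the model with all three criteria and a makespan be solved with a guarantee? And how far can the preemptive relaxation be from it? Earlier guarantees cover neighbouring problems.

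- With no makespan and distance as the only criterion, VSR is the $k$-delivery TSP. It has constant-factor approximations [2, 3, 4], and preemption saves at most a constant factor [4]. He and Zhang [13] recently obtained $3.25$ and $2$ for these two constants.
- With a makespan, VSR contains distance-constrained vehicle routing, even for $k=1$: scale up the distances and attach a deficit station next to each client. For distance bound $D$, Nagarajan and Ravi [17] obtain ratio $O(\log D)$, and Friggstad and Swamy [8] obtain $O(\log D/\log\log D)$. These are covering problems, in which a client may be visited twice at no harm.
- When each item has its own destination, the preemption gap is polynomial even without a makespan [5], and the preemptive minimum makespan has a polylogarithmic approximation [11]. Deliveries from a single depot, with handovers and a relaxed deadline, are treated in [14].

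We know of no earlier polylogarithmic guarantee for VSR with a hard makespan, even for fleet size alone. The difficulty is that VSR is a *partitioning* problem. A route that serves many stations may leave surpluses and shortages that cannot be paired within the time limit. Neither greedy covering nor independent sampling of routes preserves feasibility.

We answer both questions for symmetric integral travel times, carrier cost proportional to travel time, and unary demands.

- **Theorem 1**, the main result, is a randomized $O(\log 2k\cdot\log T)$-approximation for non preemptive VSR, with arbitrary weights on the three criteria and no constraint violated. The ratio does not depend on the number of stations.
- **Theorem 2** shows that under a hard makespan the price of non preemption in fleet size is quadratic, up to logarithmic factors. Any bound valid for the preemptive model can miss the non preemptive optimum by a factor $\sqrt n/2$.
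- **Theorem 3** shows that with makespan $(1+\varepsilon)T$, one non preemptive schedule is within $O(1/\varepsilon)$ of every preemptive schedule on all three criteria at once. This order is optimal.

The main new step is a rounding that never leaves the feasible region. We discard a constant fraction of the trips of a fractional solution at a time. A small random set of trips *absorbs* the resulting errors, at the price of one linear equation per absorbing trip.

Several tools are borrowed. Grouping stations by their slack comes from [17], and the use of orienteering to solve a configuration program follows [8]. Partial coloring [16] was used to round configuration programs in [15]. The general idea of absorption comes from extremal combinatorics [20].

Section 2 sets the models. Section 3 introduces a linear program, and Section 4 turns vehicle assignments into routes. Section 5 proves Theorem 1, and Section 6 deals with preemption.

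## 2 VSR PREEMPTIVE AND NON PREEMPTIVE MODELS

### 2.1 Instances and Schedules

**VSR Instances.** We are given stations, a depot $o$ among them, and a symmetric metric $d$ whose values between distinct stations are positive integers. Each station has an integral excess, which is zero at $o$, and the excesses sum to zero. The carrier capacity $k$ and the makespan $T$ are positive integers. They are called *CAP* and *T-Max* in [18].

We split each excess station into unit *sources* and each deficit station into unit *sinks*. There are $n\ge1$ of each, and $V$ denotes the set of these $2n$ *units*. "Polynomial" means polynomial in $n$ and the binary size of the input.

In a *schedule*, each carrier leaves $o$ empty at time $0$ or later and returns empty by time $T$. It moves at unit speed, may wait at stations, and holds at most $k$ vehicles. One vehicle starts at each source and one ends at each sink. A schedule is *non preemptive* if each vehicle is loaded only once. In a *preemptive* schedule, vehicles may be left at stations and loaded again. Non preemptive schedules are a special case.

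We write $K$ for the number of carriers, $L$ for the total distance they travel, and $R$ for the total distance travelled by the vehicles.

**VSR Model:** {*Given $\alpha,\beta,\delta\ge0$, compute a schedule which minimizes $\alpha K+\beta L+\delta R$.*}

**Remark 1.** This is the model of [18] with equal cost and time matrices. If the cost matrix lies between $c\,d$ and $\rho c\,d$ for some $c>0$, approximation ratios are multiplied by $\rho$. The storage limits and idle costs of [18] only penalize preemptive schedules, so we omit them.

An *assignment* is a perfect matching between sources and sinks. A pair $(s,t)$ is *admissible* if
$$\operatorname{per}(s,t):=d(o,s)+d(s,t)+d(t,o)\le T .$$
Following the vehicles of any schedule gives an assignment of admissible pairs. Conversely, such an assignment can be served with one carrier per pair. So feasibility is a matching problem, and we assume that it holds. In particular $T\ge3$.

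### 2.2 Slack, Short Pairs and Clusters

The *slack* of a station or unit $v$ is $\Delta(v)=T-2d(o,v)$. It is a non negative integer on $V$. We will often use two facts:

- $|\Delta(v)-\Delta(v')|\le2d(v,v')$;
- a carrier can be at $v$ at time $\theta$ only if $|T-2\theta|\le\Delta(v)$.

A source–sink pair $(s,t)$ is *short* if $d(s,t)\le\Delta(s)/8$, and *loose* if $d(s,t)\le\Delta(s)/4$. Note that $d(s,t)\ge1$. A unit has *level* $j\ge0$ if $2^j\le\Delta(v)<2^{j+1}$.

**Lemma 1.** *In the assignment induced by any preemptive schedule with $K$ carriers,*
$$\sum_{(s,t)\text{ short}}\frac{d(s,t)}{k\,\Delta(s)}\le2K\ln(T+1).$$

**Proof.** Take a short pair, let $r=d(s,t)$, and consider the first $r$ units of time during which its vehicle is moving. At such a time $\theta$, the vehicle has covered a distance $\xi$ of a move from a station $x$, with $d(s,x)+\xi\le r$. Both $\theta$ and $T-\theta$ are at least $d(o,x)-\xi\ge d(o,s)-r$. Hence
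$$1+|T-2\theta|\le1+\Delta(s)+2r\le2\Delta(s).$$
So $r/\Delta(s)$ is at most the integral of $2/(1+|T-2\theta|)$ over these times. At most $kK$ vehicles move at once, and $\int_0^T d\theta/(1+|T-2\theta|)=\ln(T+1)$. □

**Lemma 2.** *One can partition $V$ in polynomial time into $N_0$ clusters with the following properties.*

- *Each cluster contains only sources or only sinks.*
- *Each cluster either lies at one station of slack zero, or consists of units of one level $j$ and lies on a path of length at most $2^j/64$.*
- *$N_0=O(K\log T)$ for every preemptive schedule with $K$ carriers.*

**Proof.** Stations of slack zero can only be visited at time $T/2$, so at most $K$ of them contain units.

Units of level $j$ are visited within a time window of length less than $2^{j+1}$. They are therefore covered by $K$ paths of length at most $2^{j+1}$. With Kruskal's algorithm, compute a spanning forest of these units which minimizes its length plus $2^j$ times its number of components. This minimum is at most $3\cdot2^jK$.

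Double each tree and shortcut it to a path. A path of length $\Lambda$ splits into at most $1+\Lambda/\lambda$ subpaths of length at most $\lambda$. With $\lambda=2^j/64$ we obtain $O(K)$ subpaths. Finally, separate sources from sinks. There are at most $1+\log_2T$ levels. □

The cluster of $v$ thus has diameter at most $\Delta(v)/64$.

## 3 A TRIP BASED LINEAR PROGRAM

We first work with the objective $K+\omega R$, for a given rational $\omega\ge0$. Section 5.3 reduces the VSR objective to this one.

### 3.1 The Model and Its Value

A *trip* $\tau$ is a sequence of $q_\tau$ distinct sources followed by $q_\tau$ distinct sinks, with $1\le q_\tau\le k$. We require that the closed route from $o$ through this sequence has length at most $T$. Let $\ell_\tau$ be the length of the sequence from its first unit to its last. Trips and loose pairs have the prices
$$p_\tau=1+\omega\Big(q_\tau\ell_\tau+\sum_{v\in\tau}\Delta(v)\Big),\qquad w_{st}=d(s,t)\Big(\omega+\frac1{k\Delta(s)}\Big).$$

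**Trip-LP Model:** {*Compute $x_\tau\ge0$ for all trips and $y_{st}\ge0$ for all short pairs, such that:*

- *for every unit $v$, $\ \sum_{\tau\ni v}x_\tau+\sum_{(s,t)\ni v}y_{st}=1$;*
- *$\sum p_\tau x_\tau+\sum w_{st}y_{st}$ is minimal.*}

**Explanation.** A trip pays for a whole carrier, while a short pair pays for a share of one. The term $\sum\Delta(v)$ will pay for moving the ends of short pairs inside their clusters.

Let $LP$ denote the optimal value.

**Lemma 3.** *For every non preemptive schedule, $LP=O(K\log T+\omega R)$.*

**Proof.** We may assume that no carrier waits. Set $y_{st}=1$ for the short pairs of the induced assignment. By Lemma 1 they cost at most $\omega R+2K\ln(T+1)$.

Any other vehicle is loaded at a source $s$ at some time $a$, and rides to a sink $t$ for a time $r\ge d(s,t)>\Delta(s)/8$. Put it in class $j$ if $2^j\le r<2^{j+1}$. Then $|T-2a|\le\Delta(s)<16\cdot2^j$. So $a$ lies in one of 16 fixed half-open intervals of length $2^j$.

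Group these vehicles by carrier, class and interval. All vehicles of a group are loaded before any of them is unloaded. The group therefore has at most $k$ members, and its units, in visiting order, form a trip $\tau$.

Each member satisfies $\ell_\tau\le3\cdot2^j\le3r$, $\Delta(s)<8r$ and $\Delta(t)<10r$. Hence $p_\tau\le1+21\omega\sum r$, where the sum is over the group. Set $x_\tau=1$ for each of these trips. There are at most $16K(1+\log_2T)$ of them. □

### 3.2 Solving the Model

We use the following result on point-to-point orienteering.

**Orienteering Theorem** ([1, 6]). *Given a symmetric metric with non negative rational rewards, two points $a,b$ and a length bound at least $d(a,b)$, one can find in polynomial time an $a$–$b$ path within the bound which collects at least one third of the best possible reward.*

The dual of Trip-LP maximizes $\sum_v\pi_v$ subject to $\pi(\tau)\le p_\tau$ and $\pi_s+\pi_t\le w_{st}$. Its variables can have either sign.

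**Lemma 4.** *Given $\pi$, one can in polynomial time either find a trip with $\pi(\tau)>p_\tau$, or conclude that $\pi(\tau)\le48p_\tau$ for all trips.*

**Proof.** Give unit $v$ the weight $g_v=\pi_v-\omega\Delta(v)$. Suppose that some trip $\tau$ has $\pi(\tau)>48p_\tau$. Then
$$g(\tau)>48(1+\omega q_\tau\ell_\tau).\tag{1}$$
We describe a construction that depends on a few guesses about $\tau$. The algorithm tries all of the polynomially many possibilities.

*Making the weights non negative.* While the lightest source and the lightest sink of $\tau$ have negative total weight, delete both. This preserves (1) and leaves $\tau$ non empty.

Guess the lightest remaining source. Subtract its weight from all sources and add it to all sinks. Trip weights do not change, and all units of $\tau$ now have non negative weight.

Guess $q=q_\tau$ and a power of two $\Lambda$ with $\ell_\tau\le\Lambda<2\ell_\tau$. Assume that the sources of $\tau$ carry a weight $G\ge g(\tau)/2$. The other case is symmetric.

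*Rewards.* Guess the least weight $\nu\ge G/(2q)$ of a source of $\tau$. Each source of weight at least $\nu$ gets its weight as reward. Each sink of non negative weight gets reward 1. Other units get none. The sources of $\tau$ collect at least $G/2$, and its sinks collect $q$.

*Length budgets.* We halve the excess of a path as in [1]; the excess is its length minus the distance between its ends. Split the source part of $\tau$ into two subpaths that share one unit, each holding at least half of the reward. Choose the one with smaller excess $e$, and guess its ends $a,b$. Do the same on the sink part, obtaining $e',a',b'$. Put
$$\sigma=\min\{\Lambda,\ T-d(o,a)-d(b',o)\}-d(a,b)-d(b,a')-d(a',b').$$
Replacing all four subpaths by direct moves saves at least $2e+2e'$. By the triangle inequality, $\sigma\ge2e+2e'$.

*Building a trip.* Run the orienteering algorithm on the sources from $a$ to $b$, with bound $d(a,b)+\sigma/2$. Run it on the sinks from $a'$ to $b'$, with bound $d(a',b')+\sigma/2$. The two paths collect at least $G/12$ and $q/6$. Their concatenation has length at most $\Lambda$, and closes through $o$ within length $T$.

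Let $q'$ be the minimum of $q$, the number of rewarded sources found, and the number of rewarded sinks found. Keep $q'$ rewarded units of each kind, which gives a trip $\tau'$. If all rewarded sources found are kept, then $g(\tau')\ge G/12$. Otherwise $q'\ge q/6$, and again $g(\tau')\ge q'\nu\ge G/12$. By (1),
$$g(\tau')\ge g(\tau)/24>2(1+\omega q\ell_\tau)\ge1+\omega q'\ell_{\tau'} .$$
This says that $\pi(\tau')>p_{\tau'}$. □

**Lemma 5.** *One can compute in polynomial time a solution of Trip-LP with polynomial support and value at most $\max\{1,96\,LP\}$.*

**Proof.** For $z=1,2,4,\dots$, run the ellipsoid method [12] on the dual constraints together with $\sum\pi_v\ge z$. Separate trip constraints by Lemma 4 and the others directly.

If a run reaches a point at which no violated constraint is found, then $\pi/48$ is dual feasible, so $z\le48\,LP$. The first run that instead proves infeasibility therefore has $z\le\max\{1,96\,LP\}$.

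Restrict Trip-LP to the short pairs, the trips generated in that run, and all trips with $q_\tau=1$. This program is feasible and has polynomial size. By duality its value is less than $z$. □

## 4 TURNING AN ASSIGNMENT INTO ROUTES

The next lemma groups consecutive sources and consecutive sinks, as in [3]. Its reduced capacity, which limits riding time, is in the spirit of [10], and its halving step is an Euler partition [9]. The additional requirement here is that vehicles travel only between clusters already joined by the assignment. This is what controls the makespan.

**Lemma 6.** *Let $M$ be a set of disjoint source–sink pairs of total length $W$, each with $\operatorname{per}(s,t)\le T_0$. Suppose that their units are partitioned into $N$ clusters, each containing only sources or only sinks and lying on a given path of length at most $\lambda$, where $\lambda>0$. For $0<\eta\le1$, one can compute in polynomial time non preemptive routes which serve exactly these units, such that:*

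- *there are $O(N/\eta+W/(k\lambda))$ routes;*
- *each has length at most $T_0+6\lambda$;*
- *the total riding time is at most $(1+\eta)W$.*

**Proof.** Let $h$ be the largest power of two not exceeding $\min\{k,\eta W/(6N\lambda)\}$, or $h=1$ if there is none. Order each cluster along its path.

Call two clusters *linked* if $M$ has a pair between them. A route which loads along one cluster and then unloads along a linked cluster has length at most $T_0+6\lambda$.

*Forming batches.* A *batch of size $b$* consists of $b$ sources from one cluster and $b$ sinks from one cluster, with a *marked* pair of $M$ among these units. Its *charge* is $b$ times the length of the marked pair. We start with the pairs of $M$ as batches of size 1. For $b=1,2,4,\dots,h/2$ we proceed as follows.

1. View the current batches as edges of a multigraph on the clusters. Removing cycles one at a time leaves a forest. Set aside the fewer than $N$ batches of this forest. The other batches give every cluster an even degree.
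2. In each cluster, merge the unit sets of these other batches in consecutive pairs. The batches become the edges of a 2-regular bipartite multigraph on the merged sets.
3. Split this multigraph into two perfect matchings and keep the one with smaller total marked length. Its edges are the batches of size $2b$.

The total charge, including the batches set aside, never increases. The unit sets of the current batches never interleave within a cluster. At the end, let $W_1$ be the charge of the batches of size $h$ and $W_2$ that of the batches set aside. Then $W_1+W_2\le W$.

*Batches set aside.* They contain fewer than $Nh$ vehicles. Reassign these by solving a transportation problem on linked pairs of clusters, whose unit cost is the least distance between the two clusters. A basic optimal solution is integral, has fewer than $N$ positive entries, and costs at most $W_2$.

Cut it into fewer than $2N$ loads of size at most $h$, and give each load a route. Each vehicle rides at most $4\lambda$ more than its unit cost. The riding time is at most $W_2+4Nh\lambda$.

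*Batches of size $h$.* Serve a batch by visiting its sources in order and then its sinks in order. The length $\ell$ of this sequence is at most the marked length plus twice the lengths of the two path portions that the batch spans. These portions do not overlap, so
$$\sum\ell\le W_1/h+2N\lambda .$$
The riding time is thus at most $W_1+2Nh\lambda$.

A batch with $\ell\ge\lambda$ gets its own route. In each source cluster, cut the other batches into groups of total length less than $2\lambda$, all but the last having total length at least $\lambda$. One carrier serves a group by following the path of the cluster. It performs each batch and returns empty to that batch's first source. Every source is within $T_0/2$ of $o$, so this route has length at most $T_0+5\lambda$.

*Totals.* The riding time is at most $W+6Nh\lambda$, which is at most $(1+\eta)W$ if $h>1$. If $h=1$ it is exactly $W$. The number of routes is at most $5N+W/(h\lambda)$, and $W/(h\lambda)\le2W/(k\lambda)+12N/\eta$. □

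**Lemma 7.** *Any set $M$ of disjoint loose pairs can be served in polynomial time by*
$$O\Big(N_0+\sum_{(s,t)\in M}\frac{d(s,t)}{k\Delta(s)}\Big)$$
*non preemptive routes of length at most $T$, with riding time at most $2\sum_M d(s,t)$.*

**Proof.** Consider the pairs whose source has level $j$. They satisfy
$$\operatorname{per}(s,t)\le2d(o,s)+2d(s,t)\le T-2^{j-1},$$
and their sinks have level $j-1$, $j$ or $j+1$. Apply Lemma 6 to them, using the clusters of Lemma 2 and
$$T_0=T-2^{j-1},\qquad\lambda=2^j/32,\qquad\eta=1.$$
Then $T_0+6\lambda\le T$ and $1/\lambda\le64/\Delta(s)$. Sum over $j$, noting that each cluster is used at most three times. □

## 5 A ROUNDING ALGORITHM FOR NON PREEMPTIVE VSR

Let $(x^0,y^0)$ be the solution given by Lemma 5, and let $P$ be the maximum of 1 and its value. Put
$$u^0_v=\sum_{(s,t)\ni v}y^0_{st},\qquad\kappa=\ln(4k).$$

### 5.1 Reducing the Number of Trips

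For a family $F$ of trips, we consider a program in which a trip may serve its units to different extents.

**Load($F$) Model:** {*Compute non negative $x_\tau$, $z_{\tau v}$ (for $\tau\in F$, $v\in\tau$) and $u_v$ (for $v\in V$), such that:*

- *$z_{\tau v}\le x_\tau$;* (E1)
- *for each $\tau$, the sum of $z_{\tau v}$ over its sources equals the sum over its sinks;* (E2)
- *for each $v$, $\ u_v+\sum_\tau z_{\tau v}=1$;* (E3)
- *for each cluster $Z$, $\ \sum_{v\in Z}u_v=\sum_{v\in Z}u^0_v$;* (E4)
- *$\sum p_\tau x_\tau$ is minimal.*}

We write $\operatorname{val}(F)$ for its value, and set $z_{\tau v}=0$ when $v\notin\tau$. If $F_0$ is the support of $x^0$, then $\operatorname{val}(F_0)\le P$.

We use the following theorem of Lovett and Meka [16]. It is Theorem 1 of [15], rescaled from $[0,1]$ to $[-1,1]$.

**Partial Coloring Theorem.** *Let $a_1,a_2,\dots$ be finitely many vectors of $\mathbb R^{N'}$, and let $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le N'/16$. In randomized polynomial time one can find $\chi\in[-1,1]^{N'}$ with $|\langle a_i,\chi\rangle|\le2c_i\|a_i\|_2$ for all $i$, and with at least half of its coordinates equal to $\pm1$.*

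Taking $c_i=0$ imposes a homogeneous linear equation and contributes 1 to the sum. Fix $C=2^{48}$. We make no attempt to optimize constants.

**Lemma 8.** *Suppose that $\operatorname{val}(F)\le2P$ and $N:=|F|\ge C(N_0+P\kappa)$. In expected polynomial time one can find $F'\subseteq F$ with*
$$|F'|\le\tfrac45N,\qquad\operatorname{val}(F')\le(1+\zeta)\operatorname{val}(F),\qquad\text{where }\zeta=2^{19}\sqrt{P\kappa/N}.$$

**Proof.** Take an optimal solution $(x,z,u)$ of Load($F$), and put $m_v=1-u_v$. Since $p_\tau\ge1$ and a trip has at most $2k$ units,
$$\sum_\tau x_\tau\le2P,\qquad\sum_vm_v\le4kP.\tag{2}$$

*Choosing the absorbers.* Let $\mu=2^{10}P/N$. Put in a set $A$ all trips with $x_\tau>\mu$. There are at most $N/512$ of them. Add each other trip to $A$ independently with probability $2^{-10}$. With probability at least $3/4$, at most $N/256$ trips are added. Define
$$a_v=u_v+\sum_{\tau\in A}z_{\tau v},$$
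and call $v$ *bad* if $a_v<2^{-11}$.

A bad unit must have $m_v>1/2$. By (2), at most $8kP$ units satisfy this. By (E3), $a_v$ has mean at least $2^{-10}$. It is a non negative constant plus a sum of independent variables with values in $[0,\mu]$. The Chernoff bound gives
$$\Pr[v\text{ is bad}]\le\exp(-2^{-13}/\mu)\le e^{-\kappa}=1/(4k).$$
So with probability at least $3/4$ there are at most $8P\le N/256$ bad units. Repeat the sampling until both events hold. Put $B=F\setminus A$, so that $|B|\ge0.99N$.

*Choosing the perturbation.* For an unknown $\chi\in[-1,1]^B$, define
$$e_v=\sum_{\tau\in B}\chi_\tau z_{\tau v},\qquad f_v=\begin{cases}0&\text{if }v\text{ is bad},\\ e_v/a_v&\text{otherwise.}\end{cases}$$
These are linear forms in $\chi$. We impose the following equations:

1. $e_v=0$ for every bad $v$;
2. for each $\tau\in A$, the sum of $z_{\tau v}f_v$ over its sources equals the sum over its sinks;
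3. $\sum_{v\in Z}u_vf_v=0$ for every cluster $Z$;
4. $\sum_{\tau\in B}\chi_\tau p_\tau x_\tau=0$.

Their number is at most $N/256+|A|+N_0+1\le N/64$.

For each $v$ with $m_v>0$, we also use the vector $(z_{\tau v})_{\tau\in B}$, with parameter $c_v=4\sqrt{\kappa/m_v}$. Its squared norm is at most $\mu m_v$. Since $\kappa\ge1$, we have $e^{-\kappa/m}\le me^{-\kappa}$ for $0<m\le1$. So (2) gives
$$\sum_ve^{-c_v^2/16}\le\sum_v\frac{m_v}{4k}\le P .$$
As $N/64+P\le|B|/16$, the Partial Coloring Theorem applies. It returns a vector $\chi$ which satisfies the equations and has $|e_v|\le8\sqrt{\mu\kappa}$ for all $v$. Hence
$$|f_v|\le2^{14}\sqrt{\mu\kappa}=\zeta\le2^{-5}.$$
Replacing $\chi$ by $-\chi$ if necessary, at least $|B|/4\ge N/5$ coordinates equal $-1$.

*Absorbing the errors.* Define a new solution as follows.

- For $\tau\in B$, multiply $x_\tau$ and all $z_{\tau v}$ by $1+\chi_\tau$.
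- For $\tau\in A$, multiply $x_\tau$ by $1+\zeta$ and each $z_{\tau v}$ by $1-f_v$.
- Multiply each $u_v$ by $1-f_v$.

Non negativity and (E1) are preserved. Condition (E2) holds on $B$ by scaling, and on $A$ by equation 2. The left side of (E3) changes by $e_v-f_va_v$. This is zero by the definition of $f_v$, or by equation 1 if $v$ is bad. Equation 3 gives (E4). By equation 4, the objective grows by a factor of at most $1+\zeta$.

Trips with $\chi_\tau=-1$ are no longer used. Delete them to obtain $F'$. □

**Lemma 9.** *In expected polynomial time one can find a family $F$ with $|F|<C(N_0+P\kappa)$ and $\operatorname{val}(F)\le2P$.*

**Proof.** Start from $F_0$ and apply Lemma 8 as long as the family is large enough. Every value of $\zeta$ used is at most $2^{-5}$, and successive values grow by a factor of at least $\sqrt{5/4}$. The sum over any initial sequence of rounds is therefore less than $10\cdot2^{-5}<1/2$. By induction, the value stays below $e^{1/2}P<2P$.

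Each round solves Load($F$) afresh from the original data, so encoding lengths remain polynomial. □

### 5.2 Recovering a Schedule

Given $F$, build a network with supply 1 at each source, demand 1 at each sink, and one transit node for each $\tau\in F$. Its arcs are uncapacitated:

- an arc of cost $\omega\ell_\tau$ from each source of $\tau$ to the node $\tau$;
- an arc of cost 0 from the node $\tau$ to each sink of $\tau$;
- an arc of cost $w_{st}$ for each loose pair $(s,t)$.

**Lemma 10.** *If $\operatorname{val}(F)\le2P$, this network has an integral feasible flow of cost at most $8P$.*

**Proof.** By the integrality of network flows, a fractional flow is enough. Take an optimal solution $(x,z,u)$ of Load($F$), and send $z_{\tau v}$ on the arc between $\tau$ and $v$. This costs at most $\sum\omega\ell_\tau q_\tau x_\tau\le2P$. It remains to find a flow on loose pairs in which each unit $v$ has total flow $u_v$.

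The flow $y^0$ has totals $u^0_v$. By (E4), we can turn these into $u_v$ by moving ends of pairs inside their clusters. The mass moved away from $v$ is
$$\max\{0,u^0_v-u_v\}\le1-u_v=\sum_\tau z_{\tau v}.$$

Suppose that a short pair $(s,t)$ becomes $(s',t')$. We have $d(s,s')\le\Delta(s)/64$ and $d(t,t')\le\Delta(t)/64\le\Delta(s)/32$. Consequently
$$d(s',t')\le\tfrac{11}{64}\Delta(s),\qquad\Delta(s')\ge\tfrac{62}{64}\Delta(s),$$
so $(s',t')$ is loose. Put $\gamma_v=\omega\Delta(v)+1/k$. The same inequalities give
$$w_{s't'}\le2\big(d(s,t)+d(s,s')+d(t,t')\big)\Big(\omega+\frac1{k\Delta(s)}\Big)\le2w_{st}+\gamma_s\mathbf 1_{s'\ne s}+\gamma_t\mathbf 1_{t'\ne t}.$$
Since $\sum_{v\in\tau}\gamma_v\le2p_\tau$, the flow on loose pairs costs at most
$$2P+\sum_v\gamma_v\sum_\tau z_{\tau v}\le2P+2\sum_\tau p_\tau x_\tau\le6P.\qquad\square$$

**Trip-Absorption Algorithm** (input: a feasible instance and $\omega$)

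1. Compute the clusters (Lemma 2) and a solution of Trip-LP (Lemma 5).
2. Reduce its trips to a family $F$ (Lemma 9).
3. Compute an integral minimum cost flow in the above network.
4. For each $\tau\in F$ which carries flow, send one carrier along $\tau$, serving only the units whose flow passes through $\tau$.
5. Serve the loose pairs which carry flow by Lemma 7.

In step 4, flow conservation gives each carrier equally many sources and sinks. There are at most $k$ of each, and the sources come first. So the output is a non preemptive schedule of makespan at most $T$. By Lemmas 7, 9 and 10, its parameters satisfy
$$K'=O(N_0+P\kappa),\qquad\omega R'\le16P .$$
Lemmas 2, 3 and 5 then give, for every non preemptive schedule with parameters $K,R$,
$$K'+\omega R'=O(\log2k)\cdot(K\log T+\omega R).\tag{3}$$

### 5.3 The Approximation Result

**Theorem 1.** *For the instances of Section 2.1 and any rational $\alpha,\beta,\delta\ge0$, a randomized algorithm computes in expected polynomial time a feasible non preemptive schedule whose cost is $O(\log2k\cdot\log T)$ times the non preemptive optimum.*

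**Proof.** If $\alpha=\beta=0$, a shortest admissible assignment, served with one carrier per pair, is optimal.

Otherwise, let $T'$ range over $T$ and the powers of two below $T$. Whenever the instance with makespan $T'$ is feasible, run Trip-Absorption on it with $\omega=\delta/(\alpha+\beta T')$. Return the cheapest schedule found.

Take an optimal schedule with as few carriers as possible. Let $K,L,R$ be its parameters and $OPT$ its cost. Two routes of total length at most $T$ could be concatenated at no cost, so no two such routes exist. If $K\ge2$, it follows that $KT\le2L$, and we take $T'=T$. If $K=1$, we take the smallest listed $T'\ge L$, so that $T'\le2L$.

In both cases this schedule, with waiting removed, is feasible for $T'$, and
$$(\alpha+\beta T')(K+\omega R)\le2\,OPT.$$
The schedule computed for $T'$ costs at most $(\alpha+\beta T')(K'+\omega R')$. We conclude by (3). □

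## 6 THE PRICE OF NON PREEMPTION

### 6.1 Hard Makespan

**Theorem 2.** *Consider instances as in Section 2.1.*

*(a) If there is a preemptive schedule with $K$ carriers, there is a non preemptive schedule with $O(K^2\log2k\cdot\log T)$ carriers and makespan at most $T$.*

*(b) For every $m\ge2$ there is an instance with $n=m^2$, $k=m$ and $T=4m+2$ which has a preemptive schedule with $2m$ carriers. In this instance, every non preemptive schedule of makespan less than $T+2$ has at least $m^2$ routes, each of length $T$.*

**Proof of (a).** Consider the assignment induced by the preemptive schedule. By Lemmas 1, 2 and 7, its short pairs can be served by $O(K\log T)$ routes.

Put any other vehicle in class $j$ if its pair satisfies $2^j\le d(s,t)<2^{j+1}$. Then $\Delta(s)$ and $\Delta(t)$ are less than $20\cdot2^j$. So the vehicle moves only within the window of length $20\cdot2^j$ centred at $T/2$, and it moves for a time at least $2^j$.

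Hence, for any set of vehicles of class $j$, there is an instant at which at least $1/20$ of them are moving. In particular, the class has at most $20kK$ members. Repeatedly choose such an instant and remove the vehicles moving at it. After $O(\log2k)$ instants at most $K$ vehicles remain, and each gets its own route.

Now fix a chosen instant and a carrier, and consider the at most $k$ vehicles removed from this carrier at this instant. Suppose that one of them is first loaded at $s$ at time $a$, and that one of them is last unloaded at $t$ at time $b$. Both share the current move, so $d(s,t)\le b-a$.

Group their sources by the carrier that first loads them, and their sinks by the carrier that last unloads them. There are at most $K$ groups on each side. The north-west corner rule splits these units into at most $2K-1$ balanced loads, each involving one source group and one sink group.

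Serve a load by visiting its sources in order of first loading, and then its sinks in order of last unloading. Each move is no longer than the corresponding time difference in the preemptive schedule. So the route has length at most $T$. Each of the $O(\log T)$ classes thus needs $O(K^2\log2k)$ routes.

**Proof of (b).** Take neutral stations $J_0=o,J_1,\dots,J_m$. For each *stage* $p=1,\dots,m$, add:

- $m$ stations of excess 1, each joined to $J_{p-1}$ and to $J_p$ by edges of length 1;
- a station $t_p$ of deficit $m$, joined to $J_p$ by an edge of length $2m+1-2p$.

Let $d$ be the shortest path metric. Then $d(o,J_p)=2p$ and $d(o,t_p)=T/2$.

With preemption, $m$ feeder carriers travel from $J_0$ to $J_m$ and back. On the way out, each collects one vehicle of stage $p$ and leaves it at $J_p$ at time $2p$. For each $p$, one more carrier reaches $J_p$ at time $2p$, takes these $m$ vehicles to $t_p$, and returns. No carrier waits.

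Now forbid preemption. Every walk from $o$ to $t_p$ has odd length. A route of length less than $T+2$ that visits $t_p$ must therefore follow shortest paths in both directions. It has length $T$ and visits no other deficit station. Before reaching $t_p$, it meets at most one source of each stage $1,\dots,p$, and none of a later stage.

So $t_1$ receives all the vehicles of stage 1. By induction, $t_p$ receives exactly those of stage $p$. Each route therefore delivers at most one vehicle. □

**Remark 2.** Since $n$ carriers always suffice, part (a) bounds the ratio of the optimal fleet sizes by $O(\sqrt{n\log2k\cdot\log T})$. In part (b), both fleet size and distance grow by a factor of at least $\sqrt n/2$. For $\delta=0$, every lower bound valid for preemptive VSR can thus be too small by this factor. This includes *LB-MCA* and *LB-Proj-Flow* of [18]. Theorem 1 could not have been proved by comparison with such a bound.

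### 6.2 Relaxed Makespan

**Theorem 3.** *For the instances of Section 2.1 and rational $0<\varepsilon,\eta\le1$, a deterministic polynomial algorithm computes a non preemptive schedule of makespan at most $(1+\varepsilon)T$ with the following property. For every preemptive schedule of makespan at most $T$, with parameters $K,L,R$,*
$$K'=O\Big(\frac K{\varepsilon\eta}\Big),\qquad L'=O\Big(\frac L{\varepsilon\eta}\Big),\qquad R'\le(1+\eta)R .$$
*The factor $1/\varepsilon$ is necessary in each of the first two bounds, even if riding time is ignored.*

**Proof.** Double a minimum spanning tree of $V\cup\{o\}$ to obtain a tour of length $H\le2L$. Put $T_0=\min\{T,H\}$. Every admissible pair has $\operatorname{per}(s,t)\le T_0$. Compute a shortest admissible assignment. Its length $W$ satisfies $W\le R\le kL$.

Let $\lambda=\varepsilon T_0/6$. Cut the tour into paths of length at most $\lambda$, and separate sources from sinks. This gives $N\le2(1+H/\lambda)=O(L/\lambda)$ clusters.

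Lemma 6 yields $O(L/(\eta\lambda))$ routes of length at most $(1+\varepsilon)T_0$, with riding time at most $(1+\eta)R$. Their total length is $L'=O(L/(\varepsilon\eta))$.

Concatenate two routes whenever their total length is at most $T$. Afterwards all routes but at most one are longer than $T/2$. Since $L\le KT$, we get $K'\le1+2L'/T=O(K/(\varepsilon\eta))$.

For the last claim, let $\varepsilon\le1/10$. Use Theorem 2(b) with the largest $m$ such that $4m+2\le1/\varepsilon$. Then $(1+\varepsilon)T\le T+1$, so fleet size and distance both grow by a factor of at least $m/2=\Omega(1/\varepsilon)$. □

## 7 CONCLUSION

With symmetric travel times and proportional carrier costs, the relocation model of [18] can be approximated within $O(\log2k\cdot\log T)$ while meeting all of its constraints. Its preemptive relaxation is accurate within a constant factor when the makespan may be exceeded by a fixed percentage. When the makespan is hard, the relaxation can be wrong by a polynomial factor.

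The constants in Theorem 1 are large, and we make no claim about practical performance. We do not know whether the factor $\log2k$ is necessary, or whether $\log T$ can be replaced by $\log n$. Asymmetric travel times, and carrier costs unrelated to travel times, are not covered by our proofs.
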